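# Trust by Relay: How Much of What Its Users Know Can a Blockchain Learn with PageRank?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Trustworthy Reputation (TRep) games of Drineas, Nema, Ostrovsky and Zikas, users endorse servers and each other, and PageRank turns the endorsements into reputation scores. Rewards are paid once the servers' behavior has been observed. In their results, some user already holds the answer that is decoded. We study the case where knowledge is scattered among the users in a way unknown to the designer. Keeping the actions and the decoder, and changing only the rewards, we answer two questions.

*1. (What can be learned?)* For conditionally i.i.d. types whose law is known to the users, we identify a vector $R^*$, the *collective belief*. For each restart probability there is one game, with at most one binary choice per user, in which PageRank converges to the normalized $R^*$ as the population grows. This holds in every equilibrium and for every such law. Conversely, if types have densities, every finite mechanism has an equilibrium that does no better than $R^*$, even if it was designed for the true law.

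*2. (At what cost?)* Now let types be arbitrarily correlated. Suppose each server's trustworthiness is close to an unknown nondecreasing $1/\gamma$-Lipschitz function of an average of unknown per-user statistics. A second game reaches any fixed expected accuracy for $m$ servers with $\tilde O(m/\gamma^6)$ users, in every coarse correlated equilibrium. It needs the restart probability and the fraction of statically corrupted Byzantine users to be small multiples of $\gamma^2$. Under this decoder, no rewards tolerate a Byzantine fraction of larger order.

## 1 Introduction

A Proof-of-Reputation (PoR) blockchain chooses its committees using estimates of how likely each node is to follow the protocol [2]. Drineas, Nema, Ostrovsky and Zikas [1] proposed obtaining these estimates from the chain's own users. Their users play a one-shot endorsement game, and the chain runs PageRank on the resulting graph.

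They analyze three scenarios: all users know the true scores, a designated subset knows them, or all users share one noisy estimate. In each, PageRank returns a vector that some user could have announced alone.

On a real chain, different users have seen different things. Each may know almost nothing while the population as a whole knows almost everything. The designer, moreover, does not know how observations relate to trustworthiness. This leads to our question:

> Can PageRank, applied to one round of self-interested endorsements, learn what the users know only collectively? How does it compare with the best possible mechanism?

### 1.1 Our Contributions

We use the endorsement vectors and the Designated PageRank decoder of [1]. As there, rational users maximize expected rewards, and rewards may depend on the servers' eventual behavior. The decoder never sees that behavior. We treat two problems.

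- **Problem 1.** Characterize what can be decoded in all equilibria, and decode it without knowing the information structure.
- **Problem 2.** Decode weak information with polynomially many users, some of whom are malicious.

We solve Problem 1, in the large-population limit, for conditionally i.i.d. types with densities and a common prior. The state may be continuous and multidimensional even when types are binary. There is no monotonicity, rank or genericity assumption. The answer is that PageRank is a *complete* decoder. If finite mechanisms tailored to the information structure can recover relative trustworthiness in all their equilibria, then so does one fixed sequence of PageRank games (Theorems 1 and 2, Corollary 1). This result gives no convergence rate.

For Problem 2 we give a different game, which pays each user *her own PageRank times the accuracy of her endorsement*. It needs neither independent nor identically distributed types. It assumes that some monotone Lipschitz function of an average of per-user statistics would approximate the truth. Theorem 3 bounds the error for finite populations, with Byzantine users, and under no-regret learning in repeated play. Theorem 4 shows that the Byzantine tolerance has the optimal order for this decoder.

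These results bear on three directions left open in [1]: richer graphs, repeated games, and sensitivity to misinformed users.

### 1.2 Related Work

Forecasts alone cannot in general be aggregated without knowing the information structure [5]. Prelec, Seung and McCoy [3] therefore also ask for predictions of other people's answers, and Libgober [6] asks for hypothetical beliefs.

The closest result to Theorem 2 that we know is due to Chen, Mueller-Frank and Pai [4]. Their main theorem recovers the state when there are finitely many states, mean beliefs differ across states, and beliefs have full rank. The last condition requires at least as many signals as states. We drop all three conditions, use binary messages, cover every equilibrium, and prove a matching converse. On the other hand, their procedure needs no observed outcome and allows limited correlation and misspecification.

Elections also use short messages, but two-alternative elections aggregate information only under a hyperplane condition [7]. Recent wagering mechanisms [8] elicit weights for linear or logarithmic pools of forecasts.

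Several of our ingredients are borrowed.

- Conditioning on the event that one's action matters comes from strategic voting [9]. Paying successive forecasters to improve a forecast comes from market scoring rules [10].
- Iterated scoring of belief hierarchies, and the pooling argument behind Theorem 1, come from work on implementation and strategic distinguishability [11, 12, 13].
- The progress argument in Theorem 3 adapts boosting by branching programs [14], in particular Kalai's analysis for monotone functions of linear forms [15] and level-set boosting [16]. Kearns, Roth and Ryu [17] study related aggregation by learners who observe their predecessors.

Our users observe no one. The new point is that PageRank-proportional rewards make a simultaneous game carry out such sequential procedures, and that the unmodified decoder reads off the result.

## 2 Preliminaries

For a nonnegative vector $x$, let $\mathsf N(x)=x/\|x\|_1$, with $\mathsf N(0)=0$. By the triangle inequality, nonnegative vectors $x,r$ satisfy

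$$\|r\|_1\,\|\mathsf N(x)-\mathsf N(r)\|_1\le 2\|x-r\|_1. \tag{1}$$

Let $\operatorname{clip}(x)$ be the point of $[0,1]$ nearest to $x$. All spaces are standard Borel and all functions are measurable.

### 2.1 TRep Games

There are $n$ users and $m$ servers. The trustworthiness vector $R\in[0,1]^m$ is random, and user $i$ privately observes a type $t_i$. The users simultaneously post *endorsement vectors* $s_i$, which are probability distributions over users and servers.

Nature then reveals $H\in\{0,1\}^m$, where $H_j=1$ means that server $j$ behaved correctly. We assume $\mathbb E[H\mid R,t,s]=R$. Rewards depend only on $s$ and $H$. Unless stated otherwise, "equilibrium" means Bayes–Nash equilibrium, possibly randomized.

### 2.2 Designated PageRank

Fix a restart probability $\alpha\in(0,1)$. A surfer at user $i$ jumps to a uniformly random user with probability $\alpha$, and otherwise follows $s_i$. From a server it always jumps to a uniformly random user. Let $\pi$ be the stationary distribution. The decoder of [1] outputs

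$$\rho=\mathcal D_{\rm PR}(s)=\mathsf N(\pi|_{\rm servers}).$$

A user *passes* part of her weight if she spreads that part uniformly over all users. Write $s_i^\circ$ for $s_i$ with the passed part deleted. We may always regard the passed part as zero.

Start one *walk* at each user. At user $i$, a walk moves to vertex $v$ with probability $(1-\alpha)s^\circ_{iv}$, and it dies with the remaining probability. It stops when it reaches a server. Let $y_i\ge1$ be the expected total number of visits to user $i$, and let $A_j$ be the expected number of walks that stop at server $j$.

**Lemma 1.** *The vector $\pi$ is a positive multiple of $(y,A)$. Hence $\rho=\mathsf N(A)$. The PageRank of user $i$, normalized over users, is $y_i/Y$, where $Y=\sum_i y_i$.*

*Proof.* Restarts, passes and returns from servers bring the same stationary mass $c>0$ to every user. Therefore

$$\pi_i=c+(1-\alpha)\sum_{i'}\pi_{i'}s^\circ_{i'i},\qquad \pi_j=(1-\alpha)\sum_i\pi_is^\circ_{ij}$$

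for users $i$ and servers $j$, with both sums over users. The pair $(y,A)$ solves this system with $c=1$. The solution is unique for each $c$, because the rows of $(1-\alpha)s^\circ$ sum to less than one. ∎

## 3 Technical Overview

**Averaging does not work.** Suppose one of two servers is honest, and each user's signal names it with probability $(1+\gamma)/2$. Together, a large population knows the answer. But if users endorse only servers, PageRank is an average, and the honest server's expected score is at most $(1+\gamma)/2$. Edges between users are essential.

**The surfer as a messenger.** A user who is paid her PageRank times a score maximizes $\mathbb E[\pi_i\cdot\text{score}\mid t_i]$. She therefore acts as if she had been told that the surfer is at her vertex.

Suppose the surfer tends to reach her only when earlier users have made particular choices. Then she conditions on those choices without observing them. Different users cover different hypotheses, and the walk selects the users whose hypotheses are true. Along the surfer's path, the simultaneous game becomes a conversation.

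**Asking every question.** In the first game, the surfer descends a binary tree. At each level, users accept or decline a bet on $H$ and on the acceptance rates at earlier levels. The users at a leaf interpret the whole path and decide whether to endorse a server. One fixed list of bets exhausts what any mechanism can be sure to extract.

**Theorem (informal).** *For conditionally i.i.d. types with densities and a common prior, PageRank converges to the normalized collective belief in every equilibrium of the tree game. No finite mechanism guarantees a better estimate than the collective belief.*

**Remembering only the last forecast.** The tree has exponentially many vertices. In the second game, the surfer's position records only a server, a step number and a current forecast. Each user moves the surfer toward a better forecast. While the forecast is poor, a random user's evidence is correlated with its error, so the error contracts.

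**Theorem (informal).** *Suppose each $R_j$ is within a small multiple of $\gamma$, on average, of a nondecreasing $1/\gamma$-Lipschitz function of an average of per-user statistics. Then $\tilde O(m/\gamma^6)$ users suffice for any fixed expected accuracy, provided $\alpha$ and the static Byzantine fraction are small multiples of $\gamma^2$.*

## 4 Relay Games

Both games are instances of the following class.

**Definition 1 (Relay game).**

(a) **Cells.** The users are publicly partitioned into cells, and the cells are arranged in layers.

(b) **Menus.** Each user has a finite menu of endorsement vectors. Outside the last layer, each item is the uniform distribution on one cell of the next layer. In the last layer, each item divides its weight between servers and passing.

(c) **Scores.** Each item has a score in $[1/2,1]$. The score is a function of $H$ and of the items chosen in earlier layers.

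(d) **Utilities.** A user who posts an item receives its score times her *rate*. The rate is either flat, $1/n$, or her PageRank $y_i/Y$. A user with a one-item menu has score 1 and the flat rate.

(e) **Other actions.** Any other vector may be posted, and it earns zero. It counts as the user's first item when other users' rewards are computed. The decoder always uses the vectors actually posted.

Rewards are nonnegative and total at most 2, so no collateral is needed.

**Observation 1.** *When menu items are posted, users in the same cell have the same $y_i$. This value depends only on earlier layers, and $Y$ is constant. Equilibria exist, and in every equilibrium users almost surely post menu items.*

*Proof.* Walks move forward one layer at a time and enter cells uniformly. The total of $y$ over a layer is the size of that layer plus $1-\alpha$ times the total over the previous layer. So $Y$ does not depend on the items chosen.

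A user's reward therefore depends only on her own action, on $H$ and on earlier layers. Choosing best items layer by layer gives an equilibrium. Every item earns a positive reward, so vectors outside the menu are strictly dominated. ∎

## 5 Conditionally Independent Information About Nature

A *crowd* consists of a random state $\theta$, a trustworthiness vector $R=R(\theta)$, and distributions $\mu_\theta$ on a type space $T$. Given $\theta$, the types are i.i.d. with law $\mu_\theta$, and $H$ is independent of them with mean $R$. The users know the crowd and the designer does not.

The crowd *has densities* if all $\mu_\theta$ are absolutely continuous with respect to one $\sigma$-finite measure. This is automatic when $T$ is countable. In this section $t$ denotes a single generic type, and we fix a regular conditional law of $(\theta,H)$ given $t$.

### 5.1 The Collective Belief

A $\sigma$-field $\mathcal F$ on $T$ describes a part of each user's information. A large population that reveals this part reveals

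$$\Lambda(\mathcal F)=\sigma\big(\theta\mapsto\mu_\theta(E):E\in\mathcal F\big).$$

The chain can then take bets on $\Lambda(\mathcal F)$ as well as on $H$. We look for the point at which such bets reveal nothing new.

**Definition 2.** A $\sigma$-field $\mathcal F$ is *closed* if $\mathbb E[X\mid t]$ is $\mathcal F$-measurable for every bounded $X$ that is measurable with respect to $\sigma(H)\vee\Lambda(\mathcal F)$. Let $\mathcal F^*$ be the smallest closed $\sigma$-field, and let $\Lambda^*=\Lambda(\mathcal F^*)$. The *collective belief* is

$$R^*=\mathbb E[R\mid\Lambda^*].$$

Lemma 2 shows that $\mathcal F^*$ exists. If distinct types have distinct beliefs about $H$, then $\mathcal F^*$ is the whole $\sigma$-field of $T$. In that case $R^*=\mathbb E[R\mid t_1,t_2,\dots]$, the full-information posterior.

In general $R^*$ can be coarser. Let $\theta$ be uniform on $\{1/4,1/2,3/4\}$ and let $t\sim\mathrm{Ber}(\theta)$. Let $R=(1,0)$ if $\theta=1/2$, and $R=(0,1)$ otherwise. The types jointly determine $R$. Yet each type is independent of $H$, so the trivial $\sigma$-field is closed and $R^*=\mathbb E[R]$.

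To construct $\mathcal F^*$, fix a list $Q_1,Q_2,\dots$ of integer polynomials in the variables $H_1,\dots,H_m,x_1,x_2,\dots$. We require that every such polynomial occurs infinitely often, and that $Q_\ell$ involves no $x_r$ with $r\ge\ell$. Define recursively

$$b_\ell(t)=\operatorname{clip}\,\mathbb E\big[Q_\ell(H,M_1,\dots,M_{\ell-1})\mid t\big],\qquad M_\ell(\theta)=\int b_\ell\,d\mu_\theta .$$

Write $b=(b_\ell)_{\ell\ge1}$ and $M=(M_\ell)_{\ell\ge1}$.

**Lemma 2.** *For every crowd:*

*(a) $\mathcal F^*=\sigma(b)$ and $\Lambda^*=\sigma(M)$.*

*(b) The law of $b(t)$ given $\theta$ depends only on $M$. The law of $(H,M)$ given $t$ depends only on $b(t)$.*

*(c) $\mathbb E[H\mid M,t]=R^*$.*

*Proof.* For an integer polynomial $Q$, put $e_Q(t)=\mathbb E[Q(H,M)\mid t]$. This function is bounded, and it is additive in $Q$. The function $\operatorname{clip}(e_Q)$ is a coordinate of $b$, and its $\mu_\theta$-mean is a coordinate of $M$. The values $\operatorname{clip}(e_{Q+r})$ for $r\in\mathbb Z$ determine $e_Q$. Hence the functions $e_Q$ generate $\sigma(b)$.

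We first show that $\Lambda(\sigma(b))=\sigma(M)$. The inclusion $\supseteq$ is immediate. For the other inclusion, call a bounded function $f$ *visible* if $\int f\,d\mu_\theta$ is $\sigma(M)$-measurable. Visible functions form a vector space that is closed under bounded pointwise limits.

For integers $p$ and $q>0$,

$$\mathbf 1[e_Q>p/q]=\lim_{r\to\infty}\operatorname{clip}\big(e_{r(qQ-p)}\big)$$

is visible. So every power of $e_Q$ is visible. By polarization, a product $e_{P_1}\cdots e_{P_d}$ is a linear combination of the $d$-th powers of the functions $e_{\pm P_1\pm\dots\pm P_d}$, so it is visible too. By the functional monotone class theorem, every bounded $\sigma(b)$-measurable function is visible. This proves the equality and the first half of (b).

Next, $\mathbb E[X\mid t]$ is $\sigma(b)$-measurable whenever $X$ is a monomial in $(H,M)$. The same theorem extends this to all bounded functions of $(H,M)$. This proves the second half of (b) and shows that $\sigma(b)$ is closed.

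Let $\mathcal F$ be any closed $\sigma$-field. If $M_1,\dots,M_{\ell-1}$ are $\Lambda(\mathcal F)$-measurable, then $b_\ell$ is $\mathcal F$-measurable, and so $M_\ell$ is $\Lambda(\mathcal F)$-measurable. By induction $\sigma(b)\subseteq\mathcal F$, which proves (a).

Finally, the second half of (b) gives $\mathbb E[H\mid M,t]=\mathbb E[H\mid M,b(t)]$. The first half shows that $b(t)$ is independent of $(\theta,H)$ given $M$. So this conditional expectation equals $\mathbb E[H\mid M]=R^*$. ∎

### 5.2 No Mechanism Guarantees More

A *mechanism* gives each user a compact metric message space and a reward that, for each value of $H$, is continuous in the messages. Its output $O$ is a possibly randomized function of the messages. It may be designed with full knowledge of the crowd. Every finite multi-round protocol, written in normal form, is a mechanism.

Call a bounded function $f(\theta)$ *decodable* if there are mechanisms, one for each $n$, whose outputs converge to $f(\theta)$ in probability along every sequence of equilibria.

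**Theorem 1.** *For a crowd with densities, every mechanism has an equilibrium in which $O$ is independent of $\theta$ given $\Lambda^*$. If $O\in\mathbb R^m$, then in that equilibrium*

$$\mathbb E\|O-R\|_2^2\ge\mathbb E\|R^*-R\|_2^2 .$$

*Every decodable function is almost surely equal to a $\Lambda^*$-measurable function.*

*Proof.* We use the existence theorem of Milgrom and Weber [18, Theorem 1]. Consider a Bayesian game with finitely many players, Polish type spaces, compact metric action spaces and bounded payoffs. It has an equilibrium if two conditions hold:

- The payoffs are equicontinuous in the actions as the types vary.
- The joint law of the types is absolutely continuous with respect to the product of its marginals.

Apply this to the game in which user $i$ sees only $b(t_i)$. Its payoffs are mixtures of finitely many continuous functions, one for each value of $H$, so they are equicontinuous. Since the crowd has densities, almost every $\mu_\theta$ is absolutely continuous with respect to the marginal law of $t$. This gives the second condition. Fix an equilibrium of this game.

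By Lemma 2(b), the law of $\big(H,(b(t_{i'}))_{i'\ne i}\big)$ given $t_i$ depends only on $b(t_i)$. So the same strategies remain best responses when users see their full types. The output is a randomized function of $(b(t_i))_i$, whose law given $\theta$ depends only on $M$. This proves the conditional independence.

It follows that $\mathbb E[R\mid O,M]=R^*$, which gives the inequality. If $f$ is decodable, take such an equilibrium for each $n$, and truncate the outputs $O_n$ to a box containing the range of $f$. Then $\mathbb E[O_n\mid\Lambda^*]=\mathbb E[O_n\mid\theta]\to f$ in $L^1$. ∎

### 5.3 PageRank Attains the Collective Belief

The *tree game* $\mathcal G_{\rm tree}$ of depth $L$ is the following relay game. Put $w=\lfloor\sqrt n\rfloor$.

- Layer $\ell\in\{1,\dots,L\}$ has one cell of $w$ users for each string $c\in\{0,1\}^{\ell-1}$.
- Layer $L+1$ has one cell for each $c\in\{0,1\}^L$. Each such cell consists of $m$ groups of $w$ users, one group per server.
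- Layer 0 contains all other users. Their only item endorses the cell of layer 1.

In each cell of layers $1,\dots,L$, and in each group, the $r$-th user has the *threshold* $\tau=r/w$. She chooses a bit $a$.

- A user in cell $c$ of layer $\ell\le L$ endorses the child cell $ca$. She has the flat rate and the score
$$\tfrac34+a\,\big(Q_\ell(H,\bar x_1,\dots,\bar x_{\ell-1})-\tau\big)/K_\ell .$$
Here $\bar x_r$ is the fraction of ones chosen in layer $r$, and $K_\ell=4(1+\max|Q_\ell|)$, with the maximum taken over the unit cube.
- A user in the group of server $j$ endorses $j$ if $a=1$ and passes if $a=0$. She has the PageRank rate and the score $\tfrac34+a(H_j-\tau)/4$.

**Theorem 2.** *For every $m$ and every $\alpha\in(0,1)$ there are depths $L(n)$, not depending on the crowd, with the following property. For every crowd with $R\neq0$ almost surely,*

$$\sup_{\text{equilibria of }\mathcal G_{\rm tree}}\ \mathbb E\,\big\|\mathcal D_{\rm PR}(s)-\mathsf N(R^*)\big\|_1\longrightarrow0\qquad(n\to\infty).$$

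*Proof.* Fix $L$, take $n$ large enough that layer 0 has $n_0\ge n/2$ users, and fix an equilibrium. Constants in $O(\cdot)$ depend only on $L$, $m$ and $\alpha$.

*Step 1: thresholds.* Suppose the $w$ users of a cell or group share a function $f$. Suppose each chooses 1 if $f(t_i)>\tau$ and 0 if $f(t_i)<\tau$. We claim that their fraction $x$ of ones satisfies

$$\mathbb E\Big|x-\int\operatorname{clip}(f)\,d\mu_\theta\Big|\le3/\sqrt w. \tag{2}$$

Indeed, $x$ lies between the averages of $\mathbf 1[f(t_i)>\tau]$ and of $\mathbf 1[f(t_i)\ge\tau]$. Given $\theta$, each average has mean within $1/w$ of the integral and variance at most $1/(4w)$.

*Step 2: inner layers.* Let $x_c$ be the fraction of ones in a cell $c$ of layer $\ell\le L$. For every user $i$ of that layer, $(t_i,\theta,H,\bar x_{<\ell})$ has the same law as $(t,\theta,H,\bar x_{<\ell})$, where $t$ is a fresh type. So best responses have the form in Step 1, with

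$$f(t)=\mathbb E[Q_\ell(H,\bar x_{<\ell})\mid t].$$

Therefore

$$\mathbb E|x_c-M_\ell|\le 3/\sqrt w+\mathbb E\big|Q_\ell(H,\bar x_{<\ell})-Q_\ell(H,M_{<\ell})\big|.$$

The polynomial $Q_\ell$ is Lipschitz on the unit cube, and $\bar x_r$ is the average of $x_c$ over layer $r$. By induction, $\mathbb E|x_c-M_\ell|=O(w^{-1/2})$.

*Step 3: flow to the leaves.* For a leaf $c\in\{0,1\}^L$, put

$$W_c=\frac{\sum_{i\in c}y_i}{n_0(1-\alpha)^{L+1}},\qquad W_c^*=\prod_{\ell\le L}M_\ell^{c_\ell}(1-M_\ell)^{1-c_\ell}.$$

Walks from layer 0 contribute to $W_c$ the same product, with each $M_\ell$ replaced by $x_{c_1\dots c_{\ell-1}}$. All other walks contribute $O(w/n)$. Step 2 gives

$$\mathbb E|W_c-W_c^*|=O(w^{-1/2}).$$

*Step 4: choices at the leaves.* Fix a server $j$, and let $x_{cj}$ be the fraction of ones in its group at leaf $c$. By Observation 1, the rate of these users is a constant multiple of $W_c>0$. So (2) applies to them with

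$$f(t)=p_c(t):=\frac{\mathbb E[W_cH_j\mid t]}{\mathbb E[W_c\mid t]}\in[0,1].$$

Define $p_c^*$ in the same way from $W_c^*$, with $0/0=0$. Since $\mathbb E[W_c(p_c-H_j)\mid t]=0$, we have

$$\mathbb E[W_c^*\mid t]\,(p_c-p_c^*)=\mathbb E\big[(W_c^*-W_c)(p_c-H_j)\mid t\big].$$

Hence

$$\mathbb E\big[W_c^*\,|p_c(t)-p_c^*(t)|\big]\le\mathbb E|W_c-W_c^*|.$$

By Lemma 1, $\rho=\mathsf N(\hat R)$, where $\hat R_j=\sum_cW_cx_{cj}$. Replace $W_c$ by $W_c^*$, then $x_{cj}$ by $\int p_c\,d\mu_\theta$, then $p_c$ by $p_c^*$. The three bounds above give

$$\mathbb E\Big|\hat R_j-\sum_cW_c^*\int p_c^*\,d\mu_\theta\Big|=O(w^{-1/2}). \tag{3}$$

*Step 5: the limit.* Given $\theta$, draw independent bits $\omega_\ell\sim\mathrm{Ber}(M_\ell)$, independently of $H$ and $t$. Put

$$G_L=\mathbb E[H_j\mid\omega_1,\dots,\omega_L,t].$$

By Bayes' rule, $G_L=p^*_{\omega_1\dots\omega_L}(t)$. So the sum in (3) equals $\mathbb E[G_L\mid\theta]$. Since $R^*$ is a function of $\theta$,

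$$\mathbb E|\hat R_j-R_j^*|\le C_L\,n^{-1/4}+\mathbb E|G_L-R_j^*|, \tag{4}$$

where $C_L$ depends on neither the crowd nor the equilibrium.

Every polynomial recurs infinitely often. By the strong law of large numbers, the sequence $\omega$ therefore determines $M$ almost surely. Given $M$, it is independent of $(H,t)$. Martingale convergence and Lemma 2(c) now give, in $L^1$,

$$G_L\to\mathbb E[H_j\mid\omega,t]=\mathbb E[H_j\mid M,t]=R_j^*.$$

Choose $L(n)\to\infty$ so slowly that $n_0\ge n/2$ and $C_{L(n)}\le n^{1/8}$ for large $n$. Then the right side of (4) tends to zero, uniformly over equilibria. Since $R^*\ne0$ almost surely, (1) and bounded convergence finish the proof. ∎

**Corollary 1 (Completeness of PageRank).** *Consider a crowd with densities and with $R\ne0$ almost surely. If $\mathsf N(R)$ is decodable, then $\rho\to\mathsf N(R)$ in probability along all equilibria of $\mathcal G_{\rm tree}$. If $\mathbf 1[R_j>R_{j'}]$ is decodable, then $\Pr[R_j>R_{j'},\ \rho_j\le\rho_{j'}]\to0$ along all equilibria.*

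*Proof.* By Theorem 1, the decodable function is $\Lambda^*$-measurable. In the first case,

$$R^*=\mathbb E\big[\|R\|_1\mid\Lambda^*\big]\,\mathsf N(R),$$

so $\mathsf N(R^*)=\mathsf N(R)$. In the second case, $R_j^*>R_{j'}^*$ almost surely on the event $R_j>R_{j'}$. Apply Theorem 2. ∎

## 6 Weak and Correlated Information About Nature

We now allow any joint law of $(R,t_1,\dots,t_n)$ that satisfies the following condition.

**Definition 3.** Let $\gamma\in(0,1]$ and $\eta\ge0$. The types are *$(\gamma,\eta)$-informative* if, for each server $j$, there are statistics $\varphi_{ij}(t_i)\in[0,1]$ and a nondecreasing $1/\gamma$-Lipschitz function $g_j:[0,1]\to[0,1]$ such that

$$\mathbb E|R_j-g_j(\Phi_j)|\le\eta,\qquad\text{where }\ \Phi_j=\frac1n\sum_i\varphi_{ij}(t_i).$$

The designer knows neither the statistics nor the functions $g_j$.

For example, suppose the types are independent given $R$. Suppose also that $\mathbb E[\Phi_j\mid R]=F_j(R_j)$, where $F_j$ increases with slope at least $\gamma$. Extending $F_j^{-1}$ to $[0,1]$ shows that we may take $\eta=1/(2\gamma\sqrt n)$. This allows any prior on $R$, unknown biases, and a large majority of users who know nothing.

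**The market game.** Fix an integer $k\ge2$ and put $L=2k^2$. The relay game $\mathcal G_{\rm market}$ has a cell $(j,\ell,z)$ for each server $j$, each layer $\ell\in\{1,\dots,L\}$ and each *label* $z\in\{0,1/k,\dots,1\}$. Every such cell has

$$w=\lfloor n/(mL(k+1))\rfloor$$

users. Users are placed in cells uniformly at random, independently of $(R,t)$.

- A user in $(j,\ell,z)$ with $\ell<L$ chooses a label $z'$ and endorses the cell $(j,\ell+1,z')$. Her reward is
$$\frac{y_i}{Y}\Big(1-\tfrac12(z'-H_j)^2\Big).$$
- A user in $(j,L,z)$ has one item. It gives weight $z$ to server $j$ and passes the rest.
- Leftover users form an extra cell in the last layer. Their one item is to pass.

**Solution concept.** A set $B$ of at most $\beta n$ Byzantine users is fixed before the placement. A *play* specifies, for each placement, a joint law of $(R,t,s,H)$. This law must have the given marginal on $(R,t)$ and satisfy $\mathbb E[H\mid R,t,s]=R$.

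A play is *$\delta$-stable* if, for each placement, two conditions hold:

- Users outside $B$ post menu items.
- No user outside $B$ gains more than $\delta/n$ in expectation by switching to a fixed, possibly randomized, function of her own type.

Equilibria and coarse correlated equilibria are $0$-stable. This remains true when the users outside $B$ are responding to an arbitrary anticipated behavior of $B$. The next theorem also lets $B$ act differently from what was anticipated.

**Theorem 3.** *Let the types be $(\gamma,\eta)$-informative, and let $n\ge6mk^6\ln n$. Let $s$ be a $\delta$-stable play of $\mathcal G_{\rm market}$. Let $s'$ be any profile that agrees with $s$ outside $B$; it may depend on all the random variables. Then*

$$\mathbb E\left[\frac{\|R\|_1}{m}\,\big\|\mathcal D_{\rm PR}(s')-\mathsf N(R)\big\|_1\right]\le36\sqrt{\frac{\eta+\sqrt{\alpha+\delta}+1/k}{\gamma}}+96\,\beta k^2 .$$

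*The expectation includes the placement.*

*Proof.* The left side is at most 2. So we may assume $\beta k^2\le1$ and $\sqrt{\alpha+\delta}+1/k\le1/4$. The bound on $n$ gives $w\ge k^3\ln n$.

Replace any vector of $s$ that is outside its menu by the first item. This affects only users in $B$, and it changes no other user's reward.

*Step 1: cells are representative.* For a cell $c$ of server $j$, let $\Phi_c$ be the average of $\varphi_{ij}(t_i)$ over $c$. Let $\beta^*$ be the largest fraction of Byzantine users in a labelled cell.

Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement [19, Theorem 4]. There are at most $n/2$ labelled cells. Conditioning on $t$ and using the sub-Gaussian maximal inequality, we get

$$\mathbb E\max_c|\Phi_c-\Phi_j|\le\sqrt{\frac{\ln n}{2w}}\le\frac1k. \tag{5}$$

Similarly, Jensen's inequality gives $\exp(w\,\mathbb E\beta^*)\le n\exp((e-1)\beta w)$. Hence

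$$\mathbb E\beta^*\le2\beta+k^{-3}. \tag{6}$$

*Step 2: the surfer's forecast.* Fix a server $j$. In Steps 2–4 we drop $j$ from the notation for $R_j$, $H_j$, $\Phi_j$, $g_j$ and $\varphi_{ij}$.

Layer $\ell$ contains $q=(k+1)w$ users assigned to this server. Their values $y_i$ sum to $qh_\ell$, where

$$h_\ell=\sum_{r=0}^{\ell-1}(1-\alpha)^r.$$

Since $(1-\alpha)^\ell\le1/(1+\alpha\ell)$, we have $1/h_\ell\le\alpha+1/\ell$. Also $Y\le nh_L$, and $h_L\le2h_\ell$ for $\ell\ge k^2$.

Given the placement and the outcome of the play, draw one of these users, $I_\ell$, with probability $y_i/(qh_\ell)$. Let $Z_\ell$ be the label of her cell, and let $Z'_\ell$ be the label she chooses. Conditionally on $Z_\ell$ as well, $I_\ell$ is uniform in her cell.

By the flow equations, $Z_{\ell+1}$ is conditionally distributed as a mixture. With probability $1/h_{\ell+1}$ it is a uniform label, and otherwise it is $Z'_\ell$. Writing $v_\ell=\mathbb E(R-Z_\ell)^2$, we obtain

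$$v_{\ell+1}\le\mathbb E(R-Z'_\ell)^2+\alpha+k^{-2}\qquad(k^2\le\ell<L). \tag{7}$$

*Step 3: the evidence is correlated with the error.* Put

$$G=\mathbb E[R\mid\text{placement},Z_\ell],\qquad V=\mathbb E(R-G)^2\le v_\ell,\qquad \varphi=\varphi_{I_\ell}(t_{I_\ell}).$$

We claim that

$$\mathbb E[(R-G)\varphi]\ge\gamma V-\zeta,\qquad\text{where }\ \zeta=3\eta+1/k. \tag{8}$$

Since $I_\ell$ is uniform in her cell, (5) shows that the left side is at least $\mathbb E[(R-G)\Phi]-1/k$. Let $(\tilde R,\tilde\Phi)$ be a conditionally independent copy of $(R,\Phi)$ given the placement and $Z_\ell$. Then

$$\mathbb E[(R-G)\Phi]=\tfrac12\mathbb E\big[(R-\tilde R)(\Phi-\tilde\Phi)\big],\qquad V=\tfrac12\mathbb E(R-\tilde R)^2.$$

Put $D=g(\Phi)-g(\tilde\Phi)$ and $E=|R-g(\Phi)|+|\tilde R-g(\tilde\Phi)|$. Monotonicity and the Lipschitz bound give $D(\Phi-\tilde\Phi)\ge\gamma D^2$. All the differences lie in $[-1,1]$, and $|R-\tilde R-D|\le E$. So

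$$(R-\tilde R)(\Phi-\tilde\Phi)\ge\gamma D^2-E\ge\gamma(R-\tilde R)^2-3E.$$

Taking expectations and using $\mathbb E[E]\le2\eta$ proves (8).

*Step 4: stability forces progress.* Put $\lambda=2\sqrt{\alpha+\delta+k^{-2}}\le1/2$. For a fixed placement, $G$ takes one value $G_c$ for each cell $c$ of layer $\ell$.

Consider the following deviation for user $i\in c$. She computes $\operatorname{clip}(G_c+\lambda\varphi_i(t_i))$ and rounds it randomly, without bias, to an adjacent label. Let $Z''_\ell$ be the label that this rule gives to $I_\ell$. Clipping does not increase the distance to $R$, and rounding adds variance at most $1/(4k^2)$. By (8),

$$\mathbb E(R-Z''_\ell)^2\le(1-2\lambda\gamma)V+2\lambda\zeta+\lambda^2+\frac1{4k^2}. \tag{9}$$

Let $z'_i$ and $z''_i$ be the actual and deviating labels of a user $i\notin B$. Her deviation changes neither $y_i$ nor $Y$. The difference between her two scores is affine in $H$, so we may replace $H$ by $R$. Stability therefore gives, for each placement,

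$$\mathbb E\Big[y_i\big((R-z'_i)^2-(R-z''_i)^2\big)\Big]\le2\delta Y/n\le2\delta h_L.$$

Sum over the at most $q$ such users in the layer, and divide by $qh_\ell$. Users in $B$ account for probability at most $\beta^*$. So for $\ell\ge k^2$,

$$\mathbb E(R-Z'_\ell)^2\le\mathbb E(R-Z''_\ell)^2+4\delta+\mathbb E\beta^*. \tag{10}$$

Now combine (6), (7), (9) and (10). Since $\beta\le k^{-2}$, the small terms satisfy

$$\alpha+k^{-2}+\tfrac14k^{-2}+4\delta+2\beta+k^{-3}\le\lambda^2.$$

Therefore

$$v_{\ell+1}\le(1-2\lambda\gamma)v_\ell+2\lambda\zeta+2\lambda^2.$$

Iterate this $k^2$ times, starting from $v_{k^2}\le1$. Using $2/k\le\lambda\le2\sqrt{\alpha+\delta}+2/k$, we get

$$v_L\le\frac1{2\lambda\gamma k^2}+\frac{\zeta+\lambda}{\gamma}\le4X,\qquad\text{where }\ X=\frac{\eta+\sqrt{\alpha+\delta}+1/k}{\gamma}.$$

*Step 5: decoding, and the actual attack.* Put

$$\hat R=\frac{A}{(1-\alpha)qh_L}.$$

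For each server $j$, the coordinate $\hat R_j$ is the mean of $Z_L$ given the placement and the outcome of the play. By Jensen's inequality, $\mathbb E\|\hat R-R\|_1\le2m\sqrt X$.

Define $A'$ and $\hat R'$ from $s'$, with the same normalizing constant. Couple the walks under $s$ and $s'$ until they first visit $B$. This gives

$$\|A'-A\|_1\le2\sum_{i\in B}y_i\le2(\beta^*+\beta)\,nh_L,$$

where the term $\beta$ accounts for leftover users. Using $n\le2mLq$, $\alpha\le1/2$ and (6), we obtain

$$\mathbb E\|\hat R'-\hat R\|_1\le m\,(48\beta k^2+16/k).$$

Finally, $\mathcal D_{\rm PR}(s')=\mathsf N(\hat R')$ and $1/k\le\sqrt X$. Inequality (1) gives the stated bound. ∎

**Corollary 2.** *Let $\varepsilon\in(0,1]$, $c=(\varepsilon/200)^2$ and $k=\lceil1/(c\gamma)\rceil$. Under the hypotheses of Theorem 3, suppose that*

$$\eta\le c\gamma,\qquad\alpha+\delta\le c^2\gamma^2,\qquad\beta\le c^3\gamma^2.$$

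*Then the error in Theorem 3 is at most $\varepsilon$. For fixed $\varepsilon$, the required number of users is $O(m\gamma^{-6}\log(2m/\gamma))$.*

*Proof.* We have $X\le3c$ and $\beta k^2\le4c$. ∎

**Remark (Dynamic reputation without a prior).** Repeat the game for $S$ rounds with one placement. Let the sequence of pairs $(R,t)$ be arbitrary but independent of the placement. Suppose the type spaces are finite.

Each user outside $B$ can run one copy of the Hedge algorithm [20] per type, because the reward of every label is computable once $H$ is revealed. A uniformly random round is then a $\delta$-stable play, with $\delta\to0$ as $S\to\infty$. If the types of that random round are $(\gamma,\eta)$-informative, Theorem 3 bounds the time-averaged error. Trustworthiness may change from round to round, and nobody needs to know the information structure.

## 7 Limits of PageRank Decoding

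Fix $\gamma\le1/2$ and consider two servers. One of them, chosen uniformly, is honest and has trustworthiness 1. The other has trustworthiness 0. Each type independently names the honest server with probability $(1+\gamma)/2$. These types are $(\gamma,1/(2\gamma\sqrt n))$-informative. Write $\rho_{\rm h}$ for the score of the honest server.

The next theorem makes no assumption about rewards. Its proof is in Appendix B.

**Theorem 4.** *In this example, let each $s_i$ be any function of $t_i$ and of shared randomness that is independent of the state and the types.*

*(a) If users endorse only servers, then $\mathbb E\rho_{\rm h}\le\frac12+\frac\gamma2$.*

*(b) In general, $\mathbb E\rho_{\rm h}\le\frac12+\gamma+2\gamma\big\lceil\frac1\alpha\ln\frac n{\alpha\gamma}\big\rceil$.*

*(c) If $\beta n$ is a positive integer, there is a fixed set of $\beta n$ users with the following property. If they switch to endorsing the dishonest server while the others keep their strategies, then $\mathbb E\rho_{\rm h}\le\frac12+\gamma/\sqrt\beta$.*

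By (c) and Corollary 2, the Byzantine fraction that Designated PageRank can tolerate is $\Theta(\gamma^2)$, for any fixed small target error. By (b), a fixed restart probability forces $n\ge e^{\Omega(1/\gamma)}$. So at fixed $\alpha$, no game can achieve the conclusion of Theorem 2 with a number of users polynomial in $1/\gamma$.

## 8 Conclusion and Future Work

Paying users in proportion to their own PageRank lets one round of endorsements do the work of a sequential conversation. For conditionally i.i.d. types with densities, PageRank then decodes relative trustworthiness whenever any mechanism in the sense of Section 5.2 can. For informative types and a small restart probability, it does so with polynomially many users. Its Byzantine tolerance then has the optimal order for this decoder.

These guarantees come from two different games, and we do not know one game that has both. We have not optimized the exponent in $\gamma^{-6}$. The largest workable restart probability lies between the orders $\gamma^2$ and $\gamma\log(n/\gamma)$, and we leave this gap open. Colluding users, and users with an outside interest in the ranking, are covered only as members of the Byzantine set.

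## Appendix A Connection to PoR Blockchains

As in the bootstrapping phase of [1], endorsements can be recorded on the fallback chain of [2]. The scores are available immediately, and rewards are settled later.

Suppose corruption is already determined, so that $R\in\{0,1\}^m$. Suppose also that at least a fraction $f>0$ of the servers is honest.

**Corollary A.1.** *Under the hypotheses of Corollary 2, draw $d$ committee seats independently from $\rho$. Honest servers hold a majority of the seats except with probability at most $2\varepsilon/f+e^{-d/8}$.*

*Proof.* By Markov's inequality, $\|\rho-\mathsf N(R)\|_1\le1/2$ except with probability $2\varepsilon/f$. In that case $\rho$ is a probability vector that gives the dishonest servers mass at most $1/4$. Apply Hoeffding's inequality. ∎

The honest servers may be a small minority. The failure bound is only inverse polynomial in $n$, so the fallback chain is still needed.

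## Appendix B Deferred Proofs

*Proof of Theorem 4.* All the estimates below hold for each value of the shared randomness, so we fix that value.

**(a)** Every $y_i$ equals 1, so $\rho$ is the average of the vectors $s_i$. Each $s_i$ is a randomized guess based on one type. It is correct with probability at most $(1+\gamma)/2$.

**(b)** Let $t$ be the type profile when server 1 is honest, and let $t'$ be the profile when server 2 is honest. Couple them independently across users, so that $\Pr[t_i\ne t'_i]=\gamma$. Given either profile, each user's two types differ with probability at most $2\gamma$. Let $A,\rho$ and $A',\rho'$ be the corresponding vectors, with no weight regarded as passed.

Put $D=\lceil\alpha^{-1}\ln(n/(\alpha\gamma))\rceil$. Each $A_j$ is a sum of weights of paths that end at server $j$. Visits made after $D$ or more steps contribute to $y_i$ at most

$$n(1-\alpha)^D/\alpha\le\gamma\le\gamma y_i.$$

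So paths with more than $D$ user visits carry at most a fraction $\gamma$ of $\|A\|_1$.

Let $C_j$ be the total weight of the paths to $j$ on which every user has $t_i=t'_i$. This weight is the same under both profiles. By a union bound along each short path, whenever $A\ne0$,

$$\mathbb E\big[1-\|C\|_1/\|A\|_1\mid t\big]\le\gamma+2\gamma D.$$

The same bound holds for $A'$ given $t'$. If both $A$ and $A'$ are nonzero, then

$$\rho_1+\rho'_2=2-\rho_2-\rho'_1\le2-\frac{\|C\|_1}{\max(\|A\|_1,\|A'\|_1)}\le1+\Big(1-\frac{\|C\|_1}{\|A\|_1}\Big)+\Big(1-\frac{\|C\|_1}{\|A'\|_1}\Big).$$

If either is zero, then $\rho_1+\rho'_2\le1$. Since $\mathbb E\rho_{\rm h}=\frac12\mathbb E[\rho_1+\rho'_2]$, the claim follows.

**(c)** Choose $B$ uniformly among the sets of size $\beta n$, and put $d=\lceil1/\beta\rceil\le n$. In the corrupted graph, start the surfer at a uniform user. It reaches a server almost surely. By Lemma 1, $\rho$ is the law of the first server it reaches.

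In the uncorrupted graph, run the surfer until it reaches a server or has followed the endorsements of $d$ distinct users. Because of restarts, one of these happens almost surely. Let $p_{\rm h}$, $p_{\rm d}$ and $p_\perp$ be the probabilities of ending at the honest server, at the dishonest server and at neither.

This experiment reads at most $d$ types, which are i.i.d. given the state. The relative entropy between the two laws of one type is

$$\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2.$$

Pinsker's inequality therefore gives

$$p_{\rm h}-p_{\rm d}\le\gamma\sqrt{2d}\le2\gamma/\sqrt\beta.$$

Couple the two surfers until they first follow an endorsement of a user in $B$. If the uncorrupted experiment ends at the dishonest server, then so does the corrupted surfer. If it ends at neither server, then $B$ contains one of its $d$ users with probability at least $1-(1-\beta)^d\ge1/2$. In that case the corrupted surfer again ends at the dishonest server. Hence

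$$1-\mathbb E\rho_{\rm h}\ \ge\ p_{\rm d}+\frac{p_\perp}2=\frac{1-(p_{\rm h}-p_{\rm d})}2\ \ge\ \frac12-\frac\gamma{\sqrt\beta}.$$

Average over the shared randomness. Some fixed set $B$ then satisfies the same bound. ∎
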